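# Reductions for Bayesian Network Structure Learning: Acyclic Subgraphs, Parent Limits, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based Bayesian network structure learning (BNSL) can be rewritten as an acyclic subgraph problem (ASP), or as BNSL with at most two parents per node. The reductions of Cussens, Järvisalo, Korhonen, and Bartlett (2016) use a number of nodes roughly linear in the number of candidate parent sets. We determine how far this can be improved. Consider instances with $n$ nodes and $N\ge n^2$ candidate parent sets, each of size polylogarithmic in $N$, and ignore factors polylogarithmic in $N$. We show that (i) $\sqrt N$ nodes suffice for ASP, and $(nN)^{1/3}$ nodes suffice for two parents; (ii) both bounds are unconditionally optimal among reductions that match optimal solutions one-to-one by a rule independent of the scores, the first for every system of candidate parent sets, and the second in the worst case, for $N\le 2^{n^\delta}$ with a constant $\delta>0$; and (iii) unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time many-one reduction maps BNSL with a fixed parent limit $\kappa\ge2$ to ASP on $O(n^{(\kappa+1)/2-\varepsilon})$ nodes. The factor $n$ in $(nN)^{1/3}$ is not predicted by counting parameters.

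## 1. Introduction

In score-based learning of Bayesian networks, each node comes with a list of scored candidate parent sets. One set must be chosen for each node, so that the resulting digraph is acyclic and the total score is maximal. This problem, BNSL, is NP-hard already with two parents per node (Chickering, 1996). It is therefore natural to ask when an instance can be passed to a solver for a simpler-looking problem.

In their study of the integer programming approach to BNSL, Cussens et al. (2016, Sections 2.3 and 8.1) give two such translations. Suppose there are $n$ nodes and $N$ candidate parent sets, each of size at most $\kappa$. The first translation produces a two-parent instance on $O(n+\kappa N)$ nodes, or $O(n+N)$ if the lists are closed under subsets. The second produces an ASP instance on $O(n+N)$ nodes. Both theorems assert a one-to-one correspondence between optimal solutions. The authors also suggest that a translation to ASP cannot in general keep the original node set. To our knowledge, neither bound has been improved.

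Counting parameters suggests what might be possible. An ASP instance on $m$ nodes has about $m^2$ weights, and a two-parent instance has about $m^3$ scores. This points to $N^{1/2}$ and $N^{1/3}$ nodes. The count is not a proof, since one weight can encode many scores, and it does not show that all the parameters can be used. We find that it gives the right answer for ASP and the wrong answer for two parents.

Our contributions are as follows. Throughout, $\tilde O$ hides polylogarithmic factors.

- In Section 3 we give polynomial-time reductions to ASP on $\tilde O(\kappa(n+\sqrt N))$ nodes, and to any fixed parent limit $k\ge2$ on $\tilde O(\kappa(n+(n^{k-1}N)^{1/(k+1)}))$ nodes. They match optimal solutions one-to-one, by a rule that does not depend on the scores.
- In Section 4 we show that every reduction to ASP with this property needs $\Omega(\sqrt{(N-n)/\log N})$ nodes. This holds for every system of candidate parent sets, even if the weights are computed from the scores in an arbitrary way.
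- Section 5 contains our main lower bound. For the same class of reductions, and for $n^2\le N\le2^{n^\delta}$, the factor $n^{k-1}$ is necessary in the worst case, even with $\kappa\le\log_2N$. For example, $n^3$ candidate parent sets can require $n^{4/3-o(1)}$ nodes, although a two-parent instance on $O(n)$ nodes has room for $n^3$ scores.
- In Section 6 we treat arbitrary polynomial-time many-one reductions. Assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, the exponent $(\kappa+1)/2$ for reducing a fixed parent limit $\kappa\ge2$ to ASP is optimal for these as well.

The closest analogue of our question is the quadratization of pseudo-Boolean functions. Anthony, Boros, Crama, and Gruber (2017) show that a function of $n$ variables needs $\Theta(2^{n/2})$ auxiliary variables in the worst case, in agreement with a dimension count. For BNSL with unrestricted parent sets, Grüttemeier and Komusiewicz (2022) rule out kernels of size polynomial in $n$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. We credit individual techniques where they are used.

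We first fix the problems and the notion of reduction in Section 2.

## 2. Structure Learning Problems and Reductions

In this section we define the source and target problems, and the reductions between them.

### 2.1 BNSL and the Acyclic Subgraph Problem

**Definition 1.** A *template* is a pair $(V,\mathcal P)$, where $\mathcal P(i)\subseteq2^{V\setminus\{i\}}$ and $\emptyset\in\mathcal P(i)$ for each $i\in V$. A pair $i\leftarrow J$ with $J\in\mathcal P(i)$ is a *family*, and it is *nonempty* if $J\ne\emptyset$. A *BNSL instance* is a template with a real score $c_{i\leftarrow J}$ for each family. Its solutions are the acyclic digraphs (DAGs) in which each node $i$ has its parent set in $\mathcal P(i)$. The value of a solution is the sum of the scores of its families.

We write $n=|V|$ and $N=\sum_i|\mathcal P(i)|$, and we let $\kappa\ge1$ bound the sizes of the parent sets. An ASP instance is a digraph with real arc weights, and the task is to find an acyclic set of arcs of maximum weight. For either problem, $\mathrm{Opt}$ denotes the set of optimal solutions.

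**Definition 2.** For $k\ge2$, a *$k$-instance* is a BNSL instance whose parent sets have size at most $k$. A *$1$-instance* is an ASP instance.

The second convention lets us state our bounds uniformly; BNSL with parent limit one plays no role here. The number $k$ is fixed, and hidden constants may depend on it. Logarithms are binary.

Missing arcs or families can be added with very low weights without changing $\mathrm{Opt}$, and the scores of empty parent sets can be shifted to zero. A $k$-instance on $m$ nodes is thus a weight vector with at most $m^{k+1}$ coordinates, indexed by arcs or by nonempty families. Its solutions are the vertices of a 0/1 polytope $Q_k(m)$, the acyclic subgraph polytope or the family-variable polytope. This polytope contains the origin and the unit vectors, so it is full-dimensional. The set $\mathrm{Opt}$ is the vertex set of a face.

### 2.2 Reductions

**Definition 3.** A *reduction* of a template $(V,\mathcal P)$ to $k$-instances on $m$ nodes is a map $\varphi$ from digraphs on $[m]$ to digraphs on $V$ with the following property. For every score vector $c$ there is a $k$-instance $I(c)$ on $[m]$ such that $\varphi$ restricts to a bijection from $\mathrm{Opt}(I(c))$ to $\mathrm{Opt}(c)$.

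This is the form of the constructions of Cussens et al. (2016): the nodes and the rule for reading off a solution depend only on the template. We put no restriction on how $I(c)$ depends on $c$, or on running time. If $\varphi$ could also depend on $c$, it could simply store the answer.

Our constructions maximise several affine objectives $f_1,\dots,f_r,f$ *in order of priority*, where $f_1,\dots,f_r$ have integer coefficients. This is done with the single objective $\sum_i K^{r+1-i}f_i+f$, where $K$ exceeds one plus the sum of the absolute values of all coefficients.

## 3. Reductions with Few Nodes

In this section we prove the upper bounds. We first separate the large amount of data in an instance from the small amount of logic needed to check a solution. We then store the data compactly in each target problem.

### 3.1 Table Programs

**Definition 4.** A *table program* consists of a circuit $\Gamma$ of NAND gates with one output, and $h$ tables of real numbers. Each table is addressed by a specified list of wires of $\Gamma$. The *value* of an input is the sum of the $h$ entries it addresses. An input is *optimal* if it has maximum value among the inputs accepted by $\Gamma$.

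Wires are inputs or gate outputs, and $|\Gamma|$ is their number. We use the sorting networks of Batcher (1968), which sort $W$ items with $O(W\log^2W)$ comparators. Using sorting to check indirect addressing is standard (see Gurevich & Shelah, 1989).

**Lemma 5.** *Every BNSL instance can be converted in polynomial time to a table program with $|\Gamma|=\tilde O(\kappa n)$ and $h=\tilde O(\kappa n)$, whose tables have at most $8N/n$ entries each. The two have the same optimal value, and their optimal solutions correspond one-to-one. Only the table entries depend on the scores.*

*Proof.* Let $V=[n]$ and $Z=\lceil N/n\rceil$. Split each $\mathcal P(i)$ into blocks of at most $Z$ parent sets, so that there are at most $2n$ blocks in total. Encode a parent set as a sorted list of $\kappa$ numbers, padded with zeros. This takes $\beta=\kappa\lceil\log(n+1)\rceil$ bits.

For each block, the circuit receives an index of $\lceil\log(Z+1)\rceil$ bits and a string of $\beta$ bits. Index $0$ means that the block is unused. One table, addressed by the index, returns the score of the indexed family. It returns $0$ for index $0$, and a penalty for an index out of range.

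A further $\beta$ tables check the string, each being addressed by the index and one bit of the string. Such a table returns $0$ if the bit agrees with the encoding of the indexed parent set, and a penalty otherwise. For index $0$ the required string is all zeros. With the penalty $-1-2\sum|c_{i\leftarrow J}|$, any input that incurs a penalty is worse than any input that does not. Each table has at most $4Z\le8N/n$ entries.

The circuit checks that exactly one block of each node $i$ is used, and extracts its list $p_{i,1},\dots,p_{i,\kappa}$. It also receives numbers $d_i$ and $d'_{i,a}$ of $\lceil\log(n+1)\rceil$ bits, and checks that
$$d_i=1+\max_a d'_{i,a},\qquad d'_{i,a}=d_{p_{i,a}},\qquad\text{where } d_0=0 .$$
For the second condition it sorts all the pairs $(p_{i,a},d'_{i,a})$, $(i,d_i)$ and $(0,0)$. It then checks that neighbours with equal first entries have equal second entries.

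Such numbers exist exactly when the chosen digraph is acyclic. They are then unique, since $d_i$ must be the number of nodes on a longest path ending at $i$. Accepted inputs without penalties therefore correspond one-to-one to solutions, with equal values. ∎

The next result is proved in the following two subsections.

**Proposition 6.** *Let $k\ge1$, and let $R$ and $g$ be powers of two. Consider a table program with $h\ge1$ tables of $Rg^k$ entries each, whose circuit accepts some input. In polynomial time one can construct a $k$-instance on*
$$m=\tilde O(|\Gamma|+R+hg)$$
*nodes, together with an injection $\iota$ from accepted inputs to its solutions, such that:*

1. *$\iota$ maps the set of optimal inputs onto $\mathrm{Opt}$, and the optimal values differ by a known constant;*
2. *the nodes, the arcs or families, and $\iota$ do not depend on the table entries;*
3. *for $k\ge2$, there are $O(hRg^k+m)$ families.*

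Write the address of table $j$ as a *row* $r_j\in\{0,\dots,R-1\}$ and $k$ coordinates in $\{0,\dots,g-1\}$. The first of these coordinates is the *column*. We add gates to $\Gamma$ that compute wires $e_{j,i,p}$, meaning that coordinate $i$ of table $j$ equals $p$. We also add the negations of the row bits. This takes $\tilde O(hg)$ gates.

In both constructions we define objectives $f_1,\dots,f_4,f$. We bound each $f_i$, assuming that the earlier bounds are attained. We then show that the solutions attaining all four bounds correspond one-to-one to accepted inputs, and that $f$ is the value of the input. This proves the proposition.

### 3.2 Storing Tables in Acyclic Subgraphs

Let $k=1$, and let $z_1,\dots,z_S$ be the wires. Take a directed path of *markers* $s_1\to\dots\to s_{2S+R}$. All other nodes are *registers*, and each register is joined to each marker by arcs in both directions.

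The position of a register will be the number of markers preceding it. Positions $S+1,\dots,S+R$ are identified with the rows. Each register has a *domain* of intended positions.

- Wire $z_a$ has a register with domain $\{a,\,S+R+a\}$, the lower position meaning false. Any two wire registers are joined in both directions.
- Table $j$ has a register $x_j$, whose domain is the set of rows.
- Table $j$ also has $1+\log R$ groups of registers called *switches*. A switch $y$ has a *flag* wire $z(y)$ and a set $D(y)$ of rows. Its domain is $\{0\}\cup D(y)$, and there are arcs $y\to x_j$ and $y\to z(y)$.

The first group of table $j$ has a switch $y_{j,p}$ for each column $p$, with flag $e_{j,1,p}$ and with all rows. Each bit of $r_j$ has a group of two switches. Their flags are that bit and its negation, and their rows are those in which that bit is $1$ and $0$, respectively. In a correct evaluation of $\Gamma$, exactly one flag in each group is true. The number of nodes is $O(S+R+h(g+\log R))$.

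*Objective $f_1$* is the number of chosen arcs. At best we choose one arc from each opposite pair, and all the other arcs. By acyclicity, each register $x$ then has a position $\mathrm{pos}(x)$ such that $s_u\to x$ is chosen exactly when $u\le\mathrm{pos}(x)$. Every function of $\mathrm{pos}(x)$ is affine in the arc variables. Moreover, a chosen arc $x\to x'$ implies $\mathrm{pos}(x)\le\mathrm{pos}(x')$.

*Objective $f_2$* is the number of registers in their domains. Suppose that all of them are. For $a<b$, the arc $z_b\to z_a$ is then chosen exactly when $z_a(1-z_b)=1$. Every quadratic polynomial in the wire values is therefore affine in the arc variables. This way of obtaining products is related to the embedding of Boolean quadric polytopes in linear ordering polytopes by Maksimenko (2017).

*Objective $f_3$* is minus the sum of the following nonnegative terms.

- For a gate with inputs $a,b$ and output $1-u$, take $ab-2au-2bu+3u$. This vanishes exactly when $u=ab$ (Rosenberg, 1975).
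- Take one minus the output of $\Gamma$.
- For each switch $y$, take $z(y)-\mathbb 1(\mathrm{pos}(y)\neq0)$. This is nonnegative because of the arc $y\to z(y)$.

If $f_3=0$, the wires form an accepting evaluation. In each group, only the switch with the true flag has a nonzero position.

*Objective $f_4$* is the sum, over all tables $j$ and all groups $G$ of table $j$, of
$$\sum_{y\in G}\mathrm{pos}(y)-\mathrm{pos}(x_j).$$
The arcs $y\to x_j$ make every term nonpositive. If $f_4=0$, the switch with the true flag in each group shares its position with $x_j$. The groups for the row bits then force this position to be row $r_j$.

*Objective $f$* awards entry $(r,p)$ of table $j$ when $y_{j,p}$ is at row $r$. It thus equals the value of the input.

When all four bounds are attained, the input determines all positions and hence all chosen arcs. Conversely, every accepted input gives such a solution: order the nodes by the prescribed positions, placing switches before $x_j$ within a position. This proves Proposition 6 for $k=1$.

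### 3.3 Storing Tables in Small Parent Sets

Let $k\ge2$. We call the nonempty permitted parent sets of a node its *options*. To *join* a list of nodes, we add a path of new nodes, one for each list element. Each new node has a single option, consisting of that element and the previous path node, if there is one. The last path node is the *join* of the list.

The main difficulty is that all tables must share the $R$ nodes that represent rows. We therefore arrange that each table is an ancestor of all rows above its own, so that it cannot read them.

Regard the $h$ tables and the $R$ rows as $W=h+R$ *items*. Give row $r$ the key $(r,0)$, and give table $j\in[h]$ the key $(r_j,j)$. Add $\tilde O(W)$ gates to $\Gamma$ that run a sorting network on these keys, in lexicographic order. For each comparator we obtain a *control wire* telling whether it swaps.

Each wire $z$ has two *literal* nodes, $z$ and $\bar z$, whose only option is $\{\omega\}$, where $\omega$ is defined below. There is one node $o$ with no options. The *inner* nodes are as follows.

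**(a) Logic.** Each wire $z$ has a node with options $\{z\}$ and $\{\bar z\}$. The output wire $z$ has a further node with the single option $\{z\}$. A gate $z=\mathrm{NAND}(a,b)$ has three nodes, with options
$$\{\bar z\},\{\bar a\},\{a,\bar b\};\qquad \{z\},\{\bar z,a\};\qquad \{z\},\{\bar z,b\}.$$
Under a truth assignment, all three have an option consisting of true literals exactly when the gate is evaluated correctly. In that case each has exactly one such option.

**(b) Columns.** Table $j$ has a node $v_{j,p}$ for each column $p$. This node has an *idle* option $\{\bar e_{j,1,p}\}$. For every $(r,p_2,\dots,p_k)$ it also has a *reading* option
$$\{s_r,\ e_{j,2,p_2},\ \dots,\ e_{j,k,p_k}\},$$
where $s_r$ is defined in (c). Let $u_j$ be the join of the column nodes of table $j$.

**(c) Routing.** Build a *forward copy* of the sorting network. Its input is $u_j$ on the line of table $j$, and $o$ on the line of each row. A comparator with input nodes $\alpha,\alpha'$ and control wire $z$ becomes two nodes, with options
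$$\{\alpha,\bar z\},\{\alpha',z\}\qquad\text{and}\qquad\{\alpha',\bar z\},\{\alpha,z\}.$$
Join the $W$ outputs, in sorted order, by a path $b_1,\dots,b_W$. Feed $b_1,\dots,b_W$ into a *backward copy*, which has the same comparators and control wires in reverse order. Let $s_r$ be the final node of the backward copy on the line of row $r$.

Finally, let $\omega$ be the join of all inner nodes. All options have size at most $k$, and the numbers of nodes and families are as claimed.

*Objective $f_1$* counts the nodes, other than literals and $o$, that take an option. Suppose that all of them do. Every inner node is then an ancestor of $\omega$, so its parents can include only parentless literals. By (a), each wire has at least one parentless literal.

*Objective $f_2$* counts the literals with parent $\omega$. At best, each wire has exactly one parentless literal, which we call true. By (a), the true literals then form an accepting evaluation.

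*Objective $f_3$* counts the idle column nodes. The addressed column of a table cannot be idle, so $f_3\le h(g-1)$. At equality, exactly the addressed column of each table $j$ reads. It uses the correct coordinates $p_2,\dots,p_k$ and some row $r'_j$.

*Objective $f_4$* is $\sum_j(r'_j-r_j)$. This is linear in the family variables, since a bit $z$ of $r_j$ equals $1$ exactly when $\bar z$ has parent $\omega$. If $r>r_j$, then table $j$ precedes row $r$ in the sorted order. There is then a directed path from its reading node to $s_r$, through $u_j$, the forward copy, the path $b_1,\dots,b_W$ and the backward copy. Acyclicity therefore gives $r'_j\le r_j$. Hence $f_4\le0$, with equality exactly when every table reads its correct row.

*Objective $f$* gives each reading option the corresponding table entry.

When all four bounds are attained, the input determines every parent set. It remains to check that, for each accepted input, these parent sets form a DAG.

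Assign each node in (b) to its table, and each node of the two copies to the item it carries. Assign $b_t$ to the $t$-th item in sorted order. The nodes assigned to one item induce an acyclic graph. The only arcs between different items are $b_t\to b_{t+1}$ and the arcs from $s_{r_j}$ to the reading node of table $j$. Both kinds go forward in the sorted order.

We can thus list the nodes topologically: first $o$ and the true literals, then the items in sorted order, the logic nodes, the path ending at $\omega$, and the false literals. This completes the proof of Proposition 6. ∎

### 3.4 The Resulting Bounds

**Theorem 7.** *For every fixed $k\ge1$, every template has a reduction to $k$-instances on*
$$\kappa\left(n+(n^{k-1}N)^{1/(k+1)}\right)(\log N)^{O(1)}$$
*nodes. For rational scores, the instance $I(c)$, the map $\varphi$ and the difference between the optimal values are computable in polynomial time.*

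*Proof.* Let $g\ge1$ be the least power of two with $g^{k+1}\ge N/n^2$. Let $R$ be the least power of two with $R\ge8ng$. Then $Rg^k\ge8N/n$, so the tables of Lemma 5 can be padded to size $Rg^k$. Proposition 6 gives $\tilde O(\kappa ng)$ nodes, and $ng=O(n+(n^{k-1}N)^{1/(k+1)})$. The map $\varphi$ reads the wire values from a solution and returns the parent lists they encode. ∎

If the lists are closed under subsets, we may take $\kappa\le\log N$, so the factor $\kappa$ is absorbed by the logarithms.

## 4. A Lower Bound for Every Template

In this section we show that arbitrary real weights cannot beat the parameter count by more than a logarithmic factor. The reason is that a 0/1 polytope has few faces. The proof adapts Bárány's volume argument for counting facets (see Ziegler, 2000).

**Lemma 8.** *A 0/1 polytope in $\mathbb R^d$, $d\ge2$, has at most $2^{O(d\log d)}$ chains of nonempty faces. In particular, it has at most this many faces.*

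*Proof.* After a coordinate projection that is injective on its affine hull, we may assume that the polytope $Q$ is full-dimensional. Triangulate $Q$ without adding vertices. Every $d$-simplex has volume at least $1/d!$, so there are at most $d!$ of them.

Let $G_0\subset\dots\subset G_d=Q$ be a maximal chain of faces. The triangulation restricts to a triangulation of each $G_i$. We can therefore successively choose simplices $\sigma_0\subset\dots\subset\sigma_d$ of the triangulation, with $\sigma_i\subseteq G_i$ and $\dim\sigma_i=i$. Since $G_i=Q\cap\mathrm{aff}(\sigma_i)$, the chain is determined by $\sigma_d$ and an ordering of its vertices.

There are thus at most $d!\,(d+1)!$ maximal chains, and each has $2^{d+1}$ subchains. ∎

**Theorem 9.** *For every fixed $k\ge1$, every reduction of a template to $k$-instances on $m$ nodes satisfies*
$$m=\Omega\left(\left(\frac{N-n}{\log N}\right)^{1/(k+1)}\right).$$

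*Proof.* For a set $A$ of nonempty families, give score $-1$ to the nonempty families outside $A$, and score $0$ to all other families. The optimal DAGs are those whose nonempty families all lie in $A$. Each single family forms a DAG, so different sets $A$ give different optimal sets.

Each of these $2^{N-n}$ optimal sets is the image under $\varphi$ of the vertex set of a face of $Q_k(m)$. Lemma 8 gives $N-n=O(m^{k+1}\log m)$, and the claim follows. ∎

Theorems 7 and 9 determine the size of reductions to ASP. Every template with $N\ge n^2$ and polylogarithmic $\kappa$ needs $\sqrt N$ nodes, up to polylogarithmic factors. When all parent sets are permitted, the two theorems give $2^{n/2}$ nodes for ASP and $2^{n/3}$ nodes for two parents, up to factors polynomial in $n$.

## 5. The Cost of a Parent Limit

For $k\ge2$, Theorems 7 and 9 differ by the factor $n^{k-1}$ under the root. In this section we show that this factor is necessary in the worst case. We first prove a restriction on the optimal solutions of every $k$-instance. We then construct templates that violate it unless $m$ is large.

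### 5.1 Optimal Solutions under a Parent Limit

Consider $m\ge2$ nodes with all parent sets of size at most $k$ permitted. Let $F\le m^{k+1}$ be the number of nonempty families. A DAG is *supported* by a set $A$ of nonempty families if all its nonempty families belong to $A$.

Suppose that each node has a strict preference order on its parent sets. Call a DAG *greedy* if, for some ordering of the nodes, each node takes its most preferred parent set among those that precede it.

**Lemma 10.** *For any preferences and any $t\ge1$, at most $m^t(2em/t)^{kt}$ sets of $t$ nonempty families are contained in some greedy DAG.*

*Proof.* We may assume $t\le m$. List such a set as $v_1\leftarrow J_1,\dots,v_t\leftarrow J_t$, following a node ordering that witnesses greediness. Put $U_i=J_1\cup\dots\cup J_i$.

All of $U_i$ precedes $v_i$, and $J_i\subseteq U_i$. Hence $J_i$ is the most preferred parent set of $v_i$ inside $U_i$, so it is determined by $v_i$ and $U_i$. Furthermore, $U_{i-1}$ is obtained from $U_i$ by deleting a subset of $J_i$, which can be done in at most $2^k$ ways.

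Working backwards, we can recover all the families from $(v_1,\dots,v_t)$, from $U_t$, and from these $t$ deletions. There are at most $m^t$ sequences of nodes. Since $U_t$ is a union of $k$ sets of size at most $t$, it has at most $(em/t)^{kt}$ possible values. ∎

The next lemma says that, in an instance with many optimal solutions, many of them are supported by a small set of families. Its extension step is in the spirit of the fingerprint method of Kleitman and Winston (1982).

**Lemma 11.** *Let $k\ge2$, and let $t,M\ge1$ be integers. Suppose that a $k$-instance on $m$ nodes has at least $2^t(2F)^{2t}$ optimal DAGs, and that every set of at most $M$ nonempty families supports fewer than $2^t$ of them. Then*
$$M\le m+t+(2e)^k\,\frac{m^{k+1}}{t^{k-1}}.$$

*Proof.* Assume $M\ge m+t$, since otherwise there is nothing to prove.

We first remove ties. For each optimal DAG $D$, fix a topological ordering. Let $\Delta_v(D)$ consist of the highest-scoring parent sets of $v$ among those that precede $v$. The DAG $D$ chooses from these sets, and every combination of choices from them is optimal.

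If $t$ nodes had $|\Delta_v(D)|\ge2$, we would obtain $2^t$ optimal DAGs supported by at most $m+t$ families. So fewer than $t$ nodes have ties. Also $|\Delta_v(D)|\le F$ for every $v$.

Let each node prefer higher scores, breaking ties by an independent uniformly random order. Each optimal DAG is then greedy with probability at least $F^{-t}$. We may therefore fix preferences for which the set $\mathcal G$ of greedy optimal DAGs satisfies
$$|\mathcal G|\ge 2^t(2F)^{2t}F^{-t}\ge2^{t+1}(2F)^t.$$

Call a set of $j$ nonempty families *popular* if at least $|\mathcal G|(2F)^{-j}$ members of $\mathcal G$ contain it. The empty set is popular. Let $S$ be popular, with $|S|=j<t$. Let $A$ consist of $S$ and all nonempty families whose addition to $S$ gives a popular set.

At most $F\cdot|\mathcal G|(2F)^{-j-1}$ members of $\mathcal G$ contain both $S$ and a nonempty family outside $A$. Hence $A$ supports at least
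$$\tfrac12|\mathcal G|(2F)^{-j}\ge2^t$$
optimal DAGs, and so $|A|>M$. Thus $S$ has more than $M-t$ popular extensions by one family.

It follows that there are at least $(M-t)^t/t!$ popular sets of size $t$. Each is contained in a greedy DAG. By Lemma 10 and $t!\le t^t$, we get $M-t\le t\,m\,(2em/t)^k$. ∎

### 5.2 Solution Sets with No Large, Easily Described Part

Let $\ell$ be a sufficiently large integer, let $q=2^\ell$, and let $1\le h\le q$.

We use the extractors of Guruswami, Umans, and Vadhan (2009, Theorem 1.5). For all $b$, $r\le b$ and $\varepsilon>0$, they give a polynomial-time extractor for $b$-bit sources of min-entropy $r$, with error $\varepsilon$, seed length $O(\log b+\log(1/\varepsilon))$, and at least $r/2$ output bits. Taking $r=2\ell$ and $\varepsilon=1/2$, we obtain a map
$$E:\{0,1\}^{\ell^3-\ell}\times[\nu]\to\{0,1\}^\ell,\qquad \nu=\ell^{O(1)},$$
with circuits of size $\ell^{O(1)}$, such that $|E(X\times[\nu])|\ge q/2$ whenever $|X|\ge2^{2\ell}$.

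A *message* is a pair $(x,u)\in\{0,1\}^{\ell^3-\ell}\times\{0,1\}^\ell$. Its *symbols* are the $\nu$ strings $E(x,y)\oplus u$, for $y\in[\nu]$. A *tuple* is a sequence of $h$ messages.

Put $\rho=\lfloor q/(2\nu)\rfloor$ and $t=4\ell h$. Let $B=(B_1,\dots,B_h)$, where each $B_j\subseteq\{0,1\}^\ell$ has at most $\rho$ elements. Define $X(B)$ to be the set of tuples in which, for every $j$, no symbol of message $j$ lies in $B_j$.

**Lemma 12.** *The following hold.*

1. *For every such $B$, we have $|X(B)|\ge2^{(\ell^3-1)h}$.*
2. *Form each $B_j$ from $\rho$ independent uniform samples. For every fixed set $Y$ of at least $2^t$ tuples,*
$$\Pr[Y\subseteq X(B)]\le2^{-\rho h/\ell^2}.$$

*Proof.* Each symbol of a uniformly random message is uniform. By a union bound, at least half of all messages avoid $B_j$. This proves the first claim.

For the second, call a coordinate $j$ *rich* if the tuples of $Y$ have at least $2^{3\ell}$ different $j$-th messages. If $h'$ coordinates are rich, then $2^{4\ell h}\le|Y|\le2^{3\ell h+\ell^3h'}$. Thus $h'\ge h/\ell^2$.

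At a rich coordinate, at least $2^{2\ell}$ of the messages share the same $u$. They have at least $q/2$ different symbols between them, and $B_j$ misses all of these with probability at most $2^{-\rho}$. The sets $B_j$ are independent, so the claim follows. ∎

Say that a template *realises* $(h,\ell)$ if there is an injection $\iota$ from tuples to its solutions such that, for every $B$, some score vector $c^B$ has $\mathrm{Opt}(c^B)=\iota(X(B))$.

**Proposition 13.** *Let $k\ge2$. If a template realises $(h,\ell)$, then each of its reductions to $k$-instances has at least $(h^kq)^{1/(k+1)}/\ell^{O(1)}$ nodes.*

*Proof.* Let $\varphi$ be a reduction on $m$ nodes. Since $h\le q$, we may assume $m\le q$. Then $\log F\le(k+1)\ell$. Put
$$M=\lfloor\gamma\rho h/\ell^3\rfloor,$$
where $\gamma>0$ is a small constant depending on $k$. Note that $hq/\ell^{O(1)}\le M\le q^2$.

For a set $A$ of nonempty families on $[m]$, let $Q_A\subseteq\mathbb R^A$ be the convex hull of the DAGs supported by $A$. Call a set of DAGs *narrow* if it is the vertex set of a face of some $Q_A$ with $|A|\le M$. By Lemma 8, the number of narrow sets is at most
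$$(F+1)^M\,2^{O(M\log M)}=2^{O(M\ell)}.$$
For small enough $\gamma$, this is less than $2^{\rho h/\ell^2}$.

The image of a narrow set under $\varphi$ does not depend on $B$. By Lemma 12(2) and a union bound, we can therefore fix $B$ such that no such image is a subset of $\mathrm{Opt}(c^B)$ with $2^t$ or more elements.

Consider the instance $I(c^B)$, and let $|A|\le M$. The optimal DAGs supported by $A$, if there are any, form a narrow set. The map $\varphi$ sends them injectively into $\mathrm{Opt}(c^B)$, so there are fewer than $2^t$ of them.

On the other hand, by Lemma 12(1) the total number of optimal DAGs is at least $2^{(\ell^3-1)h}$. For large $\ell$ this exceeds $2^t(2F)^{2t}=2^{O(\ell^2h)}$. So Lemma 11 applies.

For large $\ell$ we have $t\le M/3$. Hence either $m\ge M/3$, or
$$m^{k+1}\ge\frac{Mt^{k-1}}{3(2e)^k}\ge\frac{h^kq}{\ell^{O(1)}}.$$
Both cases give the claimed bound. ∎

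### 5.3 The Lower Bound

We can now show that Theorem 7 is optimal in the worst case.

**Theorem 14.** *Fix $k\ge2$. There is $\delta>0$ such that the following holds for all sufficiently large $n$ and all $N$ with $n^2\le N\le2^{n^\delta}$. There is a template with at most $n$ nodes, at most $N$ families, and parent sets of size at most $\log N$, for which every reduction to $k$-instances has at least*
$$\frac{(n^{k-1}N)^{1/(k+1)}}{(\log N)^{O(1)}}$$
*nodes.*

*Proof.* Take a circuit of size $h\ell^{O(1)}$ that accepts every tuple and computes all the symbols of its messages on distinct wires. Create its literal nodes and logic nodes as in Section 3.3.

For each $j\in[h]$ and $y\in[\nu]$, add a *symbol node* with $q$ options. Each option consists of the $\ell$ literals that spell one possible value of the $y$-th symbol of message $j$. Let $\omega$ be the join of all logic nodes and symbol nodes.

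As in Section 3.3, the DAGs maximising $f_1$ and then $f_2$ correspond one-to-one to tuples. As a third objective, subtract one whenever a symbol node of message $j$ spells an element of $B_j$. Since $X(B)$ is nonempty, the optimal DAGs correspond exactly to $X(B)$.

The template thus realises $(h,\ell)$. For some constant $C\ge1$, it has at most $h\ell^C$ nodes and at most $hq\ell^C$ families. Its parent sets have size at most $\ell$.

Take $\delta=1/(2C)$ and $h=\lfloor n/(\log N)^C\rfloor\ge1$. Let $q$ be the largest power of two not exceeding $N/n$. Then $h\le n/2\le q$ and $\frac12\log N-1\le\ell\le\log N$. The template has the required size, and Proposition 13 gives the bound. ∎

Logarithmic parent sets are not needed in order to beat the parameter count.

**Theorem 15.** *For infinitely many $n$, there is a template with at most $n$ nodes, at most $n^3$ families, and at most three parents per node, for which every reduction to two parents has at least $n^{7/6}/(\log n)^{O(1)}$ nodes.*

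*Proof.* Take $h=g=2^a$, $R=2^{2a}$ and $\ell=5a$, so that $q=Rg^3$. Use the circuit from the preceding proof, with one table for each of the $h\nu$ symbols. A table for message $j$ returns $-1$ on $B_j$ and $0$ elsewhere.

Proposition 6, with parent limit $3$, gives a template that realises $(h,\ell)$. It has $2^{2a}a^{O(1)}$ nodes and $2^{6a}a^{O(1)}$ families. Take $n=2^{2a}a^C$ for a sufficiently large integer constant $C$. Proposition 13 with $k=2$ gives the lower bound $2^{7a/3}/a^{O(1)}$. ∎

## 6. Computational Complexity of Arbitrary Reductions

In this section we set aside Definition 3 and consider decision problems: given an instance and a threshold, is there a solution whose value reaches the threshold?

Lower bounds on compression, such as those of Dell and van Melkebeek (2014), concern the number of bits in the output. They do not directly bound its number of nodes, since the weights may be long. For exact-weight problems, long weights do resist compression (Jansen, Roy, & Włodarczyk, 2021). The following lemma shows why they do not help here.

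**Lemma 16.** *Let $Q\subseteq\mathbb R^d$ be a full-dimensional 0/1 polytope. Then $\mathbb R^d$ is covered by $2^{O(d\log d)}$ cones with two properties. Each cone is generated by at most $d$ integer vectors of bit length polynomial in $d$. For each cone, a single vertex of $Q$ is optimal for all weight vectors in the cone.*

*Proof.* For each nonempty proper face $G$, fix an integer outer normal $a_G$ of some facet containing $G$. By Cramer's rule, its bit length can be taken polynomial in $d$. To each chain $G_0\subset\dots\subset G_r$ of such faces, associate the cone generated by $a_{G_0},\dots,a_{G_r}$. Any vertex of $G_0$ is optimal throughout this cone, and Lemma 8 bounds the number of cones.

Let $w\ne0$ have optimal face $G_0$. Subtract from $w$ the largest multiple of $a_{G_0}$ for which all of $G_0$ remains optimal. This multiple is finite, because $-a_{G_0}$ is not maximised on $G_0$. The optimal face of the remainder strictly contains $G_0$, as otherwise we could subtract more.

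Repeat until the optimal face is $Q$, at which point the remainder is zero. This places $w$ in the cone of a chain. ∎

**Theorem 17.** *Fix $\kappa\ge2$, $k\ge1$ and $\varepsilon>0$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time many-one reduction maps BNSL with $n$ nodes and parent limit $\kappa$ to $k$-instances with $O(n^{(\kappa+1)/(k+1)-\varepsilon})$ nodes.*

*Proof.* Suppose that such a reduction exists. We may assume that $\varepsilon$ is small. We combine Lemma 16 with the covering argument of Fortnow and Santhanam (2011).

Given $T$ formulas in 3-CNF, each encoded by $\lambda$ bits, form the following table program. Its input consists of an index $i\in[T]$, a $\lambda$-bit formula $\psi$, and a truth assignment. The circuit accepts all inputs, and computes whether the assignment satisfies $\psi$. One table returns $1$ if it does, and $0$ otherwise. For each bit of $\psi$, a table addressed by $i$ and that bit returns $-1$ if the bit differs from the corresponding bit of formula $i$, and $0$ otherwise. The optimal value is at least $1$ exactly when one of the $T$ formulas is satisfiable.

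Apply Proposition 6 with parent limit $\kappa$ and $R=g=O(T^{1/(\kappa+1)})$. This gives a BNSL instance on
$$n=(\lambda\log T)^{O(1)}\,T^{1/(\kappa+1)}$$
nodes. Apply the assumed reduction, and pad its output to a number $m$ of nodes that depends only on $\lambda$ and $T$. We obtain a weight vector $w$ for $Q_k(m)$ and a threshold $\theta$.

The dimension of $Q_k(m)$ is at most $(\lambda\log T)^{O(1)}T^{1-\varepsilon'}$, for a constant $\varepsilon'>0$. If $T$ is a sufficiently large polynomial in $\lambda$, Lemma 16 therefore gives at most $2^T$ cones.

Let $\mathcal U$ be any nonempty set of unsatisfiable $\lambda$-bit formulas. Some cone contains the weight vectors of at least $(|\mathcal U|/2)^T$ sequences in $\mathcal U^T$. These sequences involve at least half of the formulas in $\mathcal U$. Remove those formulas and repeat.

Starting from all unsatisfiable $\lambda$-bit formulas, we obtain at most $\lambda+1$ cones. Every unsatisfiable formula occurs in some sequence of unsatisfiable formulas whose weight vector lies in one of them.

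Supply the generators of these cones, and an optimal vertex for each, as advice. To certify that a formula is unsatisfiable, guess a sequence containing it and compute $w$ and $\theta$. Check by linear programming that $w$ lies in one of the supplied cones. Then check that the vertex $x$ of that cone satisfies $wx<\theta$. This procedure is sound and complete, so $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

With parent limit $\kappa$ we have $N=O(n^{\kappa+1})$, so Theorem 7 matches this exponent for ASP. In particular, under the stated assumption, even two-parent BNSL cannot be reduced to ASP on the original node set. The optimal exponent in that case is $3/2$.

## 7. Conclusions

We have determined how many nodes are needed in the two reductions of Cussens et al. (2016), for reductions in the sense of Definition 3 and up to polylogarithmic factors. For $n^2\le N\le2^{n^\delta}$ and parent sets of polylogarithmic size, the answer is $\sqrt N$ for ASP and, in the worst case, $(nN)^{1/3}$ for two parents. The second answer exceeds the parameter count because the choices of different nodes must all be compatible with one node ordering.

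Several questions remain open. Theorem 14 is a worst-case statement, and particular templates can be cheaper. For the template containing all parent sets of size at most three, our results place the exponent for reduction to two parents between $4/3$ and $5/3$. We do not know whether the factor $n^{k-1}$ is necessary for arbitrary polynomial-time reductions, or what the correct dependence on $\kappa$ is when parent sets are large. Finally, our constructions use large weights and sizeable logarithmic factors, and we make no claim about their performance in a solver.
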